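# Rounds versus Expected Trials in the Multi-Armed Bandit Problem with Known Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $\varepsilon$-optimal coin among $n$ coins whose biases are known up to a permutation. Mannor and Tsitsiklis (2004) showed that, in the worst case over the biases, error probability $\delta$ costs $\Theta((n+\log(1/\delta))/\varepsilon^2)$ expected trials. We determine this cost, up to absolute constants, when the trials must be made in at most $r$ rounds. The result covers all $n\ge2$ and $r\ge1$, all $\varepsilon<1/4$, and all $\delta$ below an absolute constant. For $\delta=1/n$ the cost is $\Theta((n/\varepsilon^2)\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm and $k$ is the largest integer with $k(k+1)/2\le r$. An additional round therefore improves the order of the cost only when it makes $r$ a triangular number. A linear cost takes about $(\log^*n)^2/2$ rounds, compared with about $\log^*n$ at constant confidence. For one coin of bias $1/2+\varepsilon$ among coins of bias $1/2-\varepsilon$, we also find the exact leading constant as $n\to\infty$, for fixed $\varepsilon<1/4$, fixed $r\ge3$, and $\delta$ a fixed negative power of $n$.

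## 1. Introduction

In the exploration problem for multi-armed bandits, a decision maker samples $n$ arms and then commits to one. The selected arm should have a mean within $\varepsilon$ of the best, with probability at least $1-\delta$. When observations arrive with a delay, the trials are scheduled in rounds, and the number of rounds becomes a second cost.

For unknown means, the optimal number of trials is $\Theta((n/\varepsilon^2)\log(1/\delta))$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). Mannor and Tsitsiklis also showed that if the means are known up to a permutation, the *expected* number of trials drops to $\Theta((n+\log(1/\delta))/\varepsilon^2)$, although the maximum over sample paths does not. Their policy searches for a candidate, tests it, and starts over if the test fails, so its number of rounds is unbounded. Related sequential searches, with an infinite supply of coins, were studied by Chandrasekaran and Karp (2014) and Jamieson et al. (2016).

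Limits on the number of rounds have been examined in several models. Goyal and Saks (2010) proved that computing the OR of $n$ noisy bits with $O(n)$ queries takes $\Omega(\log^*n)$ rounds. The work closest to ours is that of Agarwal et al. (2017). For a gap of order $\varepsilon$, they find the best coin in $r$ rounds with $O((n/\varepsilon^2)(\log^{(r)}n+\log(1/\delta)))$ trials, and they prove a matching lower bound for fixed $r$ and constant $\delta$. Tradeoffs of this shape, in which each round gains one logarithm, also appear in Cohen-Addad et al. (2020) and Peng and Yang (2026). For known biases and $\delta=1/n$, the results of Agarwal et al. place the expected cost between the orders $(n/\varepsilon^2)\log^{(r)}n$ and $(n/\varepsilon^2)\log n$.

We ask how much of the additive bound of Mannor and Tsitsiklis survives a limit on the number of rounds. We give matching upper and lower bounds for the worst-case bias vector, for $\varepsilon<1/4$ and all sufficiently small $\delta$. For $\delta=1/n$, it turns out that $r$ rounds gain only about $\sqrt{2r}$ logarithms.

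The reason can be described informally. A search that spends about $\log^{(k)}n$ trials per coin lasts $k$ rounds. It misses the good coin so rarely that, after a miss, we can afford a second search with $\log^{(k-1)}n$ trials per coin. That search lasts $k-1$ rounds, and continuing in this way uses $k+(k-1)+\cdots+1$ rounds. One might hope to overlap the searches. Our lower bound shows that this cannot improve the order of the cost: until a search is complete, the policy cannot tell that it has missed, and so cannot justify spending more.

The lower bound uses a coin whose bias changes after a prescribed number of trials. The idea of editing an array of outcomes in this way comes from the simulator method of Simchowitz et al. (2017), and we combine it with the standard second moment bound for mixtures. The new ingredient is a recursion that makes the policy pay for a whole new search after each miss. Our policies combine the elimination schedule of Agarwal et al. (2017) with the restarts of Mannor and Tsitsiklis (2004). Their use of a rarely needed final stage is familiar from the three-stage tests of Lorden (1983).

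### Paper Outline

Section 2 defines the model and the function that describes the tradeoff. Section 3 proves the lower bound. Section 4 gives a matching policy, which needs to know only the largest bias. Section 5 finds the exact leading constants for two known biases, a fixed number of rounds, and polynomially small error. Section 6 concludes.

## 2. Problem Definition

There are $n\ge2$ coins. The $t$th trial of coin $i$ reveals a Bernoulli variable $X_t^i$ with mean $p_i$, and all these variables are independent. We are given $q\in[0,1]^n$ and know that $p=q\circ\sigma$ for some unknown permutation $\sigma$. Let $q^*=\max_iq_i$.

An *$r$-round policy* first draws a random seed. In each of $r$ rounds, it chooses a finite number of trials, possibly zero, for every coin. This choice may depend on the seed and on the outcomes of earlier rounds. The policy then selects a coin $I$. Stopping early amounts to leaving the remaining rounds empty. We write $T$ for the total number of trials.

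Following Mannor and Tsitsiklis (2004), we call a policy *$(q,\varepsilon,\delta)$-correct* if $p_I>q^*-\varepsilon$ with probability at least $1-\delta$, for every $\sigma$. We define

$$S_r(q,\varepsilon,\delta)=\inf\,\max_\sigma\mathbf E_{q\circ\sigma}[T],$$

where the infimum is over all $(q,\varepsilon,\delta)$-correct $r$-round policies.

Our lower bounds concern the vector

$$q^\varepsilon=(\tfrac12+\varepsilon,\ \tfrac12-\varepsilon,\ \ldots,\ \tfrac12-\varepsilon).$$

We call the biases $\frac12+\varepsilon$, $\frac12$ and $\frac12-\varepsilon$ *heavy*, *fair* and *light*. Theorem 13 of Mannor and Tsitsiklis (2004) is proved for this vector. It provides absolute constants $c_0>0$ and $\delta_0=e^{-8}/40$ such that, for all $n\ge2$, $\varepsilon\in(0,1/4)$ and $\delta\in(0,\delta_0)$, and regardless of $r$,

$$S_r(q^\varepsilon,\varepsilon,\delta)\ge\frac{c_0}{\varepsilon^2}\Big(n+\log\frac1\delta\Big).\tag{1}$$

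Logarithms are natural. Let $\log^{(0)}z=z$ and $\log^{(i+1)}z=\max\{1,\log(\log^{(i)}z)\}$. Let $\log^*z$ be the least $i\ge1$ with $\log^{(i)}z=1$. We write $\tau_k=k(k+1)/2$, and for positive integers $d,k$ we set

$$R(d,k)=\begin{cases}\tau_d-\tau_{d-k}=d+(d-1)+\cdots+(d-k+1),&k\le d,\\ \tau_d+2,&k>d.\end{cases}$$

This function is nondecreasing in each argument. The tradeoff will be described by

$$\Phi_r(n,\delta)=\min\Big\{\log^{(d)}n+\log^{(k)}(1/\delta)\ :\ R(d,k)\le r\Big\}.$$

## 3. A Lower Bound on the Expected Number of Trials

We begin with the main lower bound. The three lemmas in its proof are stated in enough generality to be used again in Section 5.

**Theorem 1** *There is an absolute constant $c_1>0$ such that for every $n\ge2$, $r\ge1$, $\varepsilon\in(0,1/4)$ and $\delta\in(0,\delta_0)$,*

$$S_r(q^\varepsilon,\varepsilon,\delta)\ge\frac{c_1}{\varepsilon^2}\Big(n\,\Phi_r(n,\delta)+\log\frac1\delta\Big).$$

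**Remarks:**

(a) Since $R(d,k)\ge d$, we have $\Phi_r(n,\delta)\ge\log^{(r)}n$. The theorem thus contains the known bound for constant $\delta$, with a constant that does not depend on $r$.

(b) A policy that exceeds $r$ rounds with probability at most $\delta$ can be cut off after round $r$. The theorem therefore applies to such policies too, with $2\delta$ in place of $\delta$.

**Proof** Fix a correct $r$-round policy with finite expected cost. We append empty rounds, so that round $j$ is defined for every $j\ge1$.

Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of the seed. A *profile* is a sequence $\beta_1,\beta_2,\ldots$ of light, fair or heavy biases. It defines a measure $\mathbf H$ as follows. Given $J$, the entries $X_t^i$ are independent, $X_t^J$ has mean $\beta_t$, and all entries outside row $J$ are light.

Let $\mathbf P$ correspond to the all-heavy profile and $\mathbf Q$ to the all-light profile. Then $\mathbf P$ is the actual problem under a uniform permutation, so $\mathbf P(I\ne J)\le\delta$. We assume nothing about the policy's performance under the other measures.

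Set

$$\kappa=\log\Big(1+\frac{16\varepsilon^2}{1-4\varepsilon^2}\Big)\le22\varepsilon^2.$$

For any two of the three biases, the likelihood ratio of one trial has second moment at most $e^\kappa$ under the distribution in its denominator. We say that $X_t^i$ has *position* $\kappa t$, and we use two further kinds of measure:

- $\mathbf H^b$ is obtained from $\mathbf H$ by making the profile light at all positions greater than $b$.
- $\mathbf H_a$ has the profile that is light at positions up to $a$ and heavy afterwards. In particular, $\mathbf H_0=\mathbf P$.

Let $N_j$ be $\kappa$ times the number of trials of coin $J$ in the first $j$ rounds. Let $\bar N_j$ be $\kappa/n$ times the total number of trials in these rounds. We write

$$N=N_r,\qquad\bar N=\bar N_r,\qquad M=\mathbf E_{\mathbf P}[\bar N].$$

Let $\mathcal F_j$ be generated by the seed and the outcomes of the first $j$ rounds, and let $\mathcal G_j$ be generated by $\mathcal F_j$ and $J$. Because each round is planned in advance, $\bar N_{j+1}$ is $\mathcal F_j$-measurable and $N_{j+1}$ is $\mathcal G_j$-measurable.

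**Lemma 2** *The following hold for every profile measure $\mathbf H$.*

*(a) For $b>0$, we have $\mathbf Q(N_j>b\mid\mathcal F_r)\le\bar N_j/b$. Also, $\mathbf Q(I=J\mid\mathcal F_r)=1/n$.*

*(b) If $E\in\mathcal G_j$ and $E\subseteq\{N_j\le b\}$, then $\mathbf H(E)=\mathbf H^b(E)$. In particular, $\mathbf H_b(E)=\mathbf Q(E)$.*

*(c) For every event $E$, we have $\mathbf H^b(E)^2\le e^b\,\mathbf Q(E)$ and $\mathbf H_a(E)^2\le e^a\,\mathbf P(E)$.*

*(d) Suppose that the profile of $\mathbf H$ is light at positions up to $a$, that $G\in\mathcal G_j$, and that $G\subseteq\{N_j\le a\}$. Then for every $\mathcal F_r$-measurable $f$ with values in $[0,1]$,*

$$\big|\mathbf E_{\mathbf H^b}[1_Gf]-\mathbf E_{\mathbf Q}[1_Gf]\big|\le\sqrt{e^b/n}.$$

*Taking $a=j=0$, this applies to every profile and every $G\in\mathcal G_0$.*

**Proof** Under $\mathbf Q$, the index $J$ is independent of $\mathcal F_r$. Together with Markov's inequality, this gives (a).

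For (b), we can decide whether $E$ occurs without reading row $J$ beyond position $b$: if the policy asks for such an entry by round $j$, then $E$ fails.

For (c), the two measures being compared differ in at most $b/\kappa$ entries, or $a/\kappa$ entries, respectively. Their likelihood ratio has second moment at most $e^b$, or $e^a$, and the Cauchy–Schwarz inequality applies.

For (d), write $G=\bigcup_i(\{J=i\}\cap G_i)$ with $G_i\in\mathcal F_j$. Let $\Lambda_i$ be the likelihood ratio of the profile against the light profile, evaluated on the entries of row $i$ at positions in $(a,b]$. The difference to be bounded equals

$$\mathbf E_{\mathbf Q}\Big[f\cdot\frac1n\sum_i1_{G_i}(\Lambda_i-1)\Big].$$

On $G_i$, none of the entries defining $\Lambda_i$ has been read by round $j$. Given $\mathcal F_j$, the summands are therefore independent, with mean zero and variance at most $e^b$. Their average has second moment at most $e^b/n$, which proves (d). □

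We next introduce a sequence of levels. For now, let $x_0\ge\max\{M,1\}$ and the integer $h\ge0$ be arbitrary, and put

$$x_{s+1}=e^{5x_s},\qquad\omega=\sqrt{e^{x_h}/n}.$$

Since $x_{s+1}\ge x_s+1$, we have $\sum_{v\ge s}e^{-x_v}\le2e^{-x_s}$. For $K\ge10$, we also have $e^{Kx_s}\ge Kx_{s+1}$. By induction, for such $K$,

$$\log^{(s+1)}z\ge Kx_0\quad\Longrightarrow\quad x_s\le(\log z)/K.\tag{2}$$

The next lemma says that the number of trials of coin $J$ climbs by at most one level per round. Until it passes level $h$, the policy behaves almost as if every coin were light.

**Lemma 3** *Let $0\le s\le h$, $0<B\le x_s$, $j\ge0$, and $j'=j+h-s$. For every profile measure $\mathbf H$,*

$$\mathbf H(N_j\le x_s,\ \bar N\le B,\ N_{j'}>x_h)\le2e^{-x_s},\tag{3}$$

$$\mathbf Q(N_{j'+1}\le x_s)\ge\mathbf H(N_j\le x_s,\ \bar N\le B)-2e^{-x_s}-\omega-B/x_s.\tag{4}$$

**Proof** For $s\le v<h$, put $i=j+v-s$ and consider the event

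$$\{N_i\le x_v,\ N_{i+1}>x_{v+1},\ \bar N_{i+1}\le B\}\in\mathcal G_i.$$

By Lemma 2(a), its $\mathbf Q$-probability is at most $B/x_{v+1}$. By parts (b) and (c), its $\mathbf H$-probability is at most $(e^{x_v}B/x_{v+1})^{1/2}\le e^{-x_v}$. Summing over $v$ gives Eq. (3).

The event $\{N_{j'}\le x_h,\ \bar N_{j'+1}\le B\}$ belongs to $\mathcal G_{j'}$. Using Eq. (3), and then parts (b), (d) and (a) of Lemma 2, we obtain

$$\begin{aligned}
\mathbf H(N_j\le x_s,\ \bar N\le B)-2e^{-x_s}
&\le\mathbf H(N_{j'}\le x_h,\ \bar N_{j'+1}\le B)\\
&\le\mathbf H^{x_h}(\bar N_{j'+1}\le B)\\
&\le\mathbf Q(\bar N_{j'+1}\le B)+\omega\\
&\le\mathbf Q(N_{j'+1}\le x_s)+B/x_s+\omega.
\end{aligned}$$

This is Eq. (4). □

We now restart the argument, using a coin that becomes heavy only after the trials it has already received.

**Lemma 4** *Let $j\ge0$. If $s\ge1$ and $a=x_{s-1}$, then*

$$\mathbf H_a(N_{j+1}\le x_s,\ \bar N\le e^{4a})\ge\mathbf Q(N_j\le a)-2e^{-a}.\tag{5}$$

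*If $0\le s\le h$ and $j''=j+\sum_{v=1}^s(h+2-v)$, then*

$$\mathbf Q(N_{j''}\le x_s)\ge\mathbf Q(N_j\le x_0)-8e^{-x_0}-s\omega.\tag{6}$$

**Proof** Let $B=e^{4a}$. By Lemma 2(c), Markov's inequality, and $M\le a$,

$$\mathbf H_a(\bar N>B)\le(e^aM/B)^{1/2}\le e^{-a}.$$

By Lemma 2(b), the events $\{N_j\le a\}$ and $\{N_j\le a,\ N_{j+1}>x_s,\ \bar N_{j+1}\le B\}$ each have the same probability under $\mathbf H_a$ as under $\mathbf Q$. By Lemma 2(a), the second of these probabilities is at most $B/x_s=e^{-a}$. This proves Eq. (5).

For $1\le s\le h$, we combine Eq. (5) with Eq. (4), applied at round $j+1$. The result is

$$\mathbf Q(N_{j+h+2-s}\le x_s)\ge\mathbf Q(N_j\le x_{s-1})-4e^{-x_{s-1}}-\omega.$$

Iterating this inequality gives Eq. (6). □

To prove the theorem, take $x_0=10^4\max\{M,1\}$, and set $x_{-1}=0$. Let $d$ and $k$ be the least positive integers with

$$\log^{(d)}n\le10x_0,\qquad\log^{(k)}(1/\delta)\le10x_0.$$

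We will show that $r\ge R(d,k)$.

By Eq. (2), or trivially if $k=1$,

$$x_{k-2}\le\tfrac1{10}\log(1/\delta).\tag{7}$$

If $d\ge2$, we take $h=d-2$. Then Eq. (2) gives $x_h\le\frac1{10}\log n$, so that $(h+1)\omega\le x_he^{-4x_h}\le e^{-x_0}$.

Let $j_s=\tau_d-\tau_{d-s}$. We claim that

$$\mathbf H_{x_{s-1}}(N_{j_s+1}\le x_s,\ \bar N\le x_s/100)\ge0.9,\qquad0\le s\le d-1.\tag{8}$$

The first round depends only on the seed, so $\mathbf E_{\mathbf P}[N_1]=\mathbf E_{\mathbf P}[\bar N_1]\le M$. For $s=0$, Markov's inequality therefore bounds the probability in Eq. (8) from below by $0.98$. If $d\ge2$, Eq. (4) then gives $\mathbf Q(N_d\le x_0)\ge0.97-2e^{-x_0}-\omega$. By Eq. (6),

$$\mathbf Q(N_{j_s}\le x_{s-1})\ge0.97-11e^{-x_0}\ge0.96,\qquad1\le s\le d-1.\tag{9}$$

Equation (5) now gives the remaining cases of Eq. (8).

Suppose, for a contradiction, that $r<R(d,k)$. There are two cases.

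*Case 1: $k\le d$.* Since $R(1,1)=1$, we must have $d\ge2$. Put $s=k-1$ and $\mathbf H=\mathbf H_{x_{s-1}}$. Our supposition reads $r\le j_s+1+h-s$.

It follows that $\mathbf H(N\le x_h)\ge0.8$. For $s\le h$, this comes from Eqs. (8) and (3). For $s=h+1$, it comes from Eq. (9) and Lemma 2(b).

Parts (a)–(c) of Lemma 2 give $\mathbf H(N\le x_h,\ I=J)\le\omega<0.1$. Hence $\mathbf H(I\ne J)\ge0.7$. By Lemma 2(c) and Eq. (7),

$$\delta\ge\mathbf P(I\ne J)\ge0.49\,e^{-x_{k-2}}\ge0.49\,\delta^{1/10},$$

which is false for $\delta<\delta_0$.

*Case 2: $k>d$.* Here $r\le\tau_d+1$. Put $b=x_{d-1}$, so that $b\le\frac1{10}\log(1/\delta)$ by Eq. (7).

The event $\{N_{\tau_d}\le b,\ \bar N\le b/100\}$ belongs to $\mathcal G_{\tau_d}$, and it is the event in Eq. (8) for $s=d-1$. By Lemma 2(b) and (c),

$$\mathbf Q(\bar N\le b/100)\ge0.81\,e^{-b}.$$

By Lemma 2(a),

$$\mathbf Q(N\le b,\ I\ne J)\ge\Big(1-\frac1{100}-\frac1n\Big)\,0.81\,e^{-b}\ge0.39\,e^{-b}.$$

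This last event has the same probability under $\mathbf H_b$. Lemma 2(c) thus gives $\delta\ge0.15\,e^{-3b}\ge0.15\,\delta^{3/10}$, which is again false for $\delta<\delta_0$.

We conclude that $r\ge R(d,k)$, and so

$$\Phi_r(n,\delta)\le20x_0=2\cdot10^5\max\{M,1\}.$$

We also have $\max_\sigma\mathbf E_{q^\varepsilon\circ\sigma}[T]\ge nM/\kappa\ge nM/(22\varepsilon^2)$. These two inequalities and Eq. (1) prove the theorem. □

## 4. A Matching Upper Bound

The policy in Table 1 runs a sequence of searches, which we call phases. Each phase is one round shorter than the one before, and has an exponentially larger budget per coin. Every empirical mean is computed from the trials of the current round only.

> **Input:** $n$, $r$, $\varepsilon$, $\delta$, and the largest bias $q^*$.
>
> **Parameters:** Let $y_1=\Phi_r(n,\delta)$ and $y_{i+1}=e^{y_i}$. Let $d$ and $k$ be the least indices with $y_d\ge\frac14\log n$ and $y_k\ge\log(1/\delta)$. Let $m=\lceil(32/\varepsilon^2)\log(4n/\delta)\rceil$.
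>
> 1. Run phases $s=1,\ldots,\min\{d,k\}$, stopping once a candidate is accepted. Phase $s$ starts with all coins active and has one round for each $i=s,\ldots,d$:
>    - Try each active coin $\lceil2^{10}4^{i-s}y_i/\varepsilon^2\rceil$ times.
>    - If $i<d$, keep active the $\lceil ne^{-3y_i}\rceil$ coins with the largest empirical means.
>    - If $i=d$, the coin with the largest empirical mean is the candidate. Accept it if that mean is at least $q^*-\varepsilon/2$.
> 2. Let $I'$ be the last candidate. If $k\le d$, select $I'$ and stop.
> 3. Try $I'$ for $m$ times. If its empirical mean is at least $q^*-3\varepsilon/4$, select it and stop.
> 4. Try every coin $m$ times and select the one with the largest empirical mean.

Table 1: An $r$-round policy for a known largest bias.

**Theorem 5** *There is an absolute constant $c_2$ such that for every $n\ge2$, $r\ge1$, $q\in[0,1]^n$ and $\varepsilon,\delta\in(0,1)$, the policy in Table 1 uses at most $r$ rounds and is $(q,\varepsilon,\delta)$-correct. For every $\sigma$, it satisfies*

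$$\mathbf E_{q\circ\sigma}[T]\le\frac{c_2}{\varepsilon^2}\Big(n\,\Phi_r(n,\delta)+\log\frac1\delta\Big).$$

**Proof** Let $(d',k')$ attain the minimum that defines $\Phi_r$. Then $y_{d'}\ge\log n$ and $y_{k'}\ge\log(1/\delta)$, so $d\le d'$ and $k\le k'$. The number of rounds is at most $R(d,k)\le R(d',k')\le r$. We note also that $y_1\ge2$, and hence $y_i\ge2e^{i-1}$.

Consider a round with index $i<d$ in phase $s$. Let $\mu$ be the largest active bias, and let $\eta=2^{-(i-s)}\varepsilon/8$. By Hoeffding's inequality, a given coin of bias $\mu$ has empirical mean below $\mu-\eta/2$ with probability at most $e^{-8y_i}$. Similarly, the number of coins with bias below $\mu-\eta$ and empirical mean at least $\mu-\eta/2$ has expectation at most $ne^{-8y_i}$. This number reaches $ne^{-3y_i}$ with probability at most $e^{-5y_i}$. Thus, except with probability $2e^{-5y_i}$, some coin of bias at least $\mu-\eta$ stays active. The losses $\eta$ add up to at most $\varepsilon/4$ over the phase.

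Call the last round of a phase *accurate* if all its empirical means are within $\varepsilon/8$ of the true biases. It is inaccurate with probability at most $2ne^{-32y_d}\le2e^{-28y_d}$. If none of these failures occurs, the candidate has empirical mean at least $q^*-3\varepsilon/8$ and is accepted. Phase $s$, once started, therefore ends without acceptance with probability at most

$$\sum_{i\ge s}2e^{-5y_i}\le e^{-4y_s}.\tag{10}$$

A candidate accepted in an accurate round has bias at least $q^*-5\varepsilon/8$. Consequently,

$$\Pr(p_{I'}<q^*-5\varepsilon/8)\le2de^{-28y_d}+e^{-4y_{\min\{d,k\}}}\le2e^{-4y_{\min\{d,k\}}}.\tag{11}$$

If $k\le d$, the right-hand side is at most $e^{-y_k}\le\delta$, which proves correctness. If $k>d$, each of the at most $n+1$ empirical means in Steps 3 and 4 is off by $\varepsilon/8$ or more with probability at most $\delta/(2n)$. When none is, the selected coin is $\varepsilon$-optimal, so the policy is again correct.

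It remains to count trials. The first round of phase $s$ uses $O(ny_s/\varepsilon^2)$ trials. For $s<i\le d$, we have $y_{i-1}<\frac14\log n$, so $n/y_i^3\ge1$ and at most $2n/y_i^3$ coins are active. The later rounds of the phase thus use

$$O\Big(\frac n{\varepsilon^2}\sum_i\frac{4^i}{y_i^2}\Big)=O\Big(\frac n{\varepsilon^2}\Big)$$

trials. By Eq. (10), a phase $s\ge2$ is reached with probability at most $y_s^{-4}$. The expected cost of Step 1 is therefore $O(ny_1/\varepsilon^2)$.

If $k>d$, the right-hand side of Eq. (11) is at most $2/n$, so Step 4 is reached with probability at most $3/n$. Steps 3 and 4 then cost at most $4m$ in expectation, which is $O((n+\log(1/\delta))/\varepsilon^2)$. □

**Corollary 6** *Let $n>1/\delta_0$, $\varepsilon\in(0,1/4)$, $k\ge1$, and $\tau_k\le r<\tau_{k+1}$. Then, with absolute implied constants,*

$$S_r(q^\varepsilon,\varepsilon,1/n)=\Theta\Big(\frac n{\varepsilon^2}\log^{(k)}n\Big).$$

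*For every sufficiently large constant $K$, the least $r$ with $S_r(q^\varepsilon,\varepsilon,1/n)\le Kn/\varepsilon^2$ is $\frac12(\log^*n)^2+O_K(\log^*n)$.*

**Proof** We have $R(k,k)=\tau_k$ and $R(d',k')\ge\tau_{\min\{d',k'\}}$. Hence $\log^{(k)}n\le\Phi_r(n,1/n)\le2\log^{(k)}n$, and Theorems 1 and 5 give the first claim. For the second, $r=\tau_{\log^*n}$ suffices. Conversely, $\log^{(k)}n\le K/c_1$ forces $k\ge\log^*n-\log^*(K/c_1)$. □

**Remark 7** With $r=\tau_{\log^*n}+2$, we have $\Phi_r=2$ for every $\delta$. The additive bound of Mannor and Tsitsiklis can therefore be attained under a round limit that does not depend on $\delta$. By Eq. (10), the expected number of phases is bounded, so this policy uses only $O(\log^*n)$ rounds on average. The quadratic growth in Corollary 6 comes from rare sample paths.

## 5. Exact Constants

Corollary 6 leaves open whether the rounds between two triangular numbers reduce the cost by constant factors. We now answer this question. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions, and put

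$$C=\mathrm{kl}(\tfrac12,\tfrac12\pm\varepsilon)=-\tfrac12\log(1-4\varepsilon^2),\qquad D=\mathrm{kl}(\tfrac12\mp\varepsilon,\tfrac12\pm\varepsilon)=2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}.$$

Note that $C<D$.

**Theorem 8** *Fix $\varepsilon\in(0,1/4)$, $\alpha>0$ and $r\ge3$, and let $k\ge2$ satisfy $\tau_k\le r<\tau_{k+1}$. Then*

$$\lim_{n\to\infty}\frac{S_r(q^\varepsilon,\varepsilon,n^{-\alpha})}{n\log^{(k)}n}=\begin{cases}\dfrac1C,&r=\tau_k,\\[2mm]\dfrac1D,&\tau_k<r<\tau_{k+1}-1,\\[2mm]\dfrac1D-\dfrac C{4D^2},&r=\tau_{k+1}-1.\end{cases}$$

As $\varepsilon\to0$, the three constants approach the ratio $4:1:15/16$. For small $\varepsilon$, then, a seventh round saves a factor of about four, an eighth saves nothing to first order, and a ninth saves about one sixteenth. A tenth round gains a further logarithm.

Throughout the proof, $\ell=\log^{(k)}n$ and $\lambda=\log^{(k-1)}n$. For large $n$, we have $\lambda=e^\ell\le\log n$. Note also that $\tau_{k+1}-1=\tau_k+k$.

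### 5.1 The Upper Bounds

For $1\le j\le k$, we define a $j$-round *filter* $F_j$ for a single coin. In its $i$th round, the filter makes $\lceil(\alpha+2)C^{-1}\log^{(j-i+1)}n\rceil$ fresh trials. It rejects the coin unless more than half of them are heads.

By the Chernoff bound, a majority test with $m$ trials errs with probability at most $e^{-Cm}$. The $i$th test thus errs with probability at most $(\log^{(j-i)}n)^{-\alpha-2}$. It follows that:

- A light coin passes $F_j$ with probability at most $n^{-\alpha-2}$, and costs $O(\log^{(j)}n)$ expected trials.
- The heavy coin is rejected with probability $O((\log^{(j-1)}n)^{-\alpha-2})$, and costs $O(\log n)$ trials.

Our policies stop as soon as some coin passes a filter, and select that coin. Each policy ends with the same *fallback*: apply $F_{k-1}$ to all coins in parallel, then $F_{k-2}$, and so on down to $F_1$. If no coin passes, the selection is arbitrary.

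The fallback takes $\tau_{k-1}$ rounds and $O(n\lambda)$ expected trials. It will be reached with probability $O(1/\lambda)$, so it adds only $O(n)$ to the cost. Each coin meets a bounded number of filters, so the overall error probability is $O(n^{-\alpha-1})$. This is below $n^{-\alpha}$ for large $n$.

Before the fallback, each coin is given one of two procedures.

$\mathcal A$: Make $\lceil\ell/C\rceil$ trials, and run $F_{k-1}$ if more than half are heads.

The first test errs with probability at most $1/\lambda$. A light coin therefore costs $\ell/C+O(1)$ expected trials. The heavy coin passes within $k$ rounds with probability $1-O(1/\lambda)$.

$\mathcal B$: Fix $\theta>0$, and choose $\frac12-\varepsilon<z_-<z_+<\frac12+\varepsilon$ so that $\mathrm{kl}(z_-,\frac12+\varepsilon)$ and $\mathrm{kl}(z_+,\frac12-\varepsilon)$ are both at least $D/(1+\theta)$. Make $\lceil(1+\theta)\ell/D\rceil$ trials. If the empirical mean exceeds $z_-$, run $F_k$. If it exceeds $z_+$, also run $F_{k-1}$ in parallel.

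A light coin enters $F_k$ with probability $o(1)$, and enters $F_{k-1}$ with probability at most $1/\lambda$. It thus costs $(1+\theta+o(1))\ell/D$ expected trials. The heavy coin passes a filter within $k$ rounds with probability $1-o(1)$, and within $k+1$ rounds with probability $1-O(1/\lambda)$.

Applying $\mathcal A$ to all coins, followed by the fallback, takes $k+\tau_{k-1}=\tau_k$ rounds and gives the constant $1/C$. Applying $\mathcal B$ instead takes $\tau_k+1$ rounds and gives $(1+\theta)/D$.

When $r=\tau_k+k$, set aside a uniformly random set of $\lfloor un\rfloor$ coins, where $u=C/(2D)$. Start $\mathcal B$ on the other coins in round 1. If no coin has passed a filter by the end of round $k$, start $\mathcal A$ on the coins set aside. This happens with probability $u+o(1)$. The fallback, if needed, begins after round $2k$, for a total of $2k+\tau_{k-1}=r$ rounds. The resulting constant is

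$$\frac{(1+\theta)(1-u)}D+\frac{u^2}C.$$

Letting $\theta\to0$ proves the three upper bounds.

### 5.2 The Lower Bounds

Consider a sequence of correct $r$-round policies, with the notation of Section 3. Passing to a subsequence, we may assume that $M=O(\ell)$, since otherwise there is nothing to prove.

For a fixed $\theta\in(0,1/4)$, we use the levels given by

$$x_0=\lambda^{1-\theta},\qquad h=k-2.$$

For large $n$, we have $x_0\ge\max\{M,1\}$. Equation (2), with $K=\lambda^\theta$, gives $x_h=o(\log n)$, and hence $\omega=o(1)$.

We need a sharper form of Lemma 2(c). Suppose that the profiles $\beta,\beta'$ of $\mathbf H,\mathbf H'$ differ in $O(\ell)$ entries, and that $\sum_t\mathrm{kl}(\beta_t,\beta'_t)\le\zeta\ell+O(1)$. Under $\mathbf H$, the log-likelihood ratio has mean at most $\zeta\ell+O(1)$ and variance $O(\ell)$. By Chebyshev's inequality, uniformly over events $E$,

$$\mathbf H(E)\le\lambda^{\zeta+\theta}\,\mathbf H'(E)+o(1).\tag{12}$$

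Let $Y_j^i$ be the number of trials of coin $i$ in the first $j$ rounds, divided by $\ell$. Write $Y_j=Y_j^J$.

**Lemma 9** *Fix an integer $j\ge0$ with $r\le\tau_k+j$, and reals $v,w\ge0$ with $vD+wC<1$. Then*

$$\mathbf Q(Y_j\le v,\ Y_{j+1}\le v+w)\to0.$$

**Proof** Call this event $G$, and note that $G\in\mathcal G_j$. Choose $\theta$ so that $vD+wC+4\theta<1$. Put $a=\kappa v\ell$ and $b=\kappa(v+w)\ell$. Let $\mathbf H$ have the profile that is light up to position $a$, fair on $(a,b]$, and heavy afterwards.

We have $G=\{N_j\le a,\ N_{j+1}\le b\}$ and $e^b=\lambda^{O(1)}=o(n)$. By Lemma 2(b) and (d), for every $E\in\mathcal F_{j+1}$, the probabilities of $G\cap E$ under $\mathbf H$, $\mathbf H_a$ and $\mathbf Q$ differ by $o(1)$.

Take $E=\{\bar N_{j+2}\le\lambda^{vD+2\theta}\}$. Equation (12), applied to $\mathbf H_a$ and $\mathbf P$, gives

$$\mathbf H_a(E^c)\le\lambda^{vD+\theta}M\lambda^{-vD-2\theta}+o(1)=o(1).$$

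Hence $\mathbf H(G\cap E)\ge\mathbf Q(G)-o(1)$.

Next consider the event $G\cap E\cap\{N_{j+2}>x_0\}$, which belongs to $\mathcal G_{j+1}$. By Lemma 2(a), its $\mathbf Q$-probability is at most $\lambda^{vD+3\theta-1}$. By Lemma 2(b), its probability under $\mathbf H$ equals its probability under $\mathbf H^b$. Equation (12), applied to $\mathbf H^b$ and $\mathbf Q$, bounds this by

$$\lambda^{vD+wC+4\theta-1}+o(1)=o(1).$$

Finally, let $B=\lambda^{1-2\theta}$. Equation (12), applied to $\mathbf H$ and $\mathbf P$, gives

$$\mathbf H(\bar N>B)\le\lambda^{vD+wC+\theta}M/B+o(1)=o(1).$$

Together, these estimates show that

$$\mathbf H(N_{j+2}\le x_0,\ \bar N\le B)\ge\mathbf Q(G)-o(1).$$

Equation (4), with $s=0$, now yields $\mathbf Q(N_{j+k+1}\le x_0)\ge\mathbf Q(G)-o(1)$. We then apply Eq. (6) with $s=h$. This adds $\tau_{k-1}-1$ rounds, and so reaches round $j+\tau_k\ge r$. Therefore, by Lemma 2(a)–(c),

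$$\mathbf Q(G)-o(1)\le\mathbf Q(N\le x_h)\le\frac1n+\mathbf H_{x_h}(I\ne J)\le\frac1n+\sqrt{e^{x_h}n^{-\alpha}}=o(1).$$

This proves the lemma. □

Lemma 9 describes the policy under $\mathbf Q$, whereas the cost is incurred under $\mathbf P$. To pass between the two, suppose that $G\in\mathcal G_0$ and that $\mathbf P(G\cap\{N_j>x_h\})=o(1)$. By Lemma 2(b), applied to $G$ and to $G\cap\{N_j\le x_h\}$, the same estimate holds under $\mathbf P^{x_h}$. Parts (b) and (d) of that lemma then give

$$\mathbf E_{\mathbf P}[1_Gf]=\mathbf E_{\mathbf Q}[1_Gf]+o(1)\tag{13}$$

for all $\mathcal F_j$-measurable $f$ with values in $[0,1]$. We now treat the three cases of Theorem 8.

*Case 1: $r=\tau_k$.* Lemma 9, with $j=v=0$, gives $\mathbf Q(Y_1\le w)\to0$ for every $w<1/C$. The first round depends only on the seed, so

$$\frac{\mathbf E_{\mathbf P}[T]}{n\ell}\ge\mathbf E_{\mathbf Q}[Y_1]\ge\frac1C-o(1).$$

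*Case 2: $\tau_k<r\le\tau_k+k-1$.* Define the $\mathcal F_{k-1}$-measurable variable

$$f_1=\frac1n\sum_i\min\{1,DY_k^i\}.$$

By Markov's inequality, $N_1$ and $\bar N$ are both at most $x_0$ with $\mathbf P$-probability $1-o(1)$. Equation (3) then gives $\mathbf P(N_{k-1}>x_h)=o(1)$. By Eq. (13), and without using the restriction on $r$,

$$\mathbf E_{\mathbf P}[f_1]=\mathbf E_{\mathbf Q}[f_1]+o(1).\tag{14}$$

Lemma 9, with $j=k-1$, $w=0$ and any $v<1/D$, shows that $\mathbf E_{\mathbf Q}[f_1]\to1$. Since $T/(n\ell)\ge f_1/D$, the lower bound $1/D$ follows.

*Case 3: $r=\tau_k+k$.* Fix $\theta\in(0,1/4)$, and put $\rho=1-4\theta$. Let $G=\{Y_1\le\rho/D\}\in\mathcal G_0$, and let $U$ be the fraction of coins with $Y_1^i\le\rho/D$.

The event $G\cap\{N_2>x_0,\ \bar N_2\le\lambda^\theta\}$ belongs to $\mathcal G_1$, and its $\mathbf Q$-probability is at most $\lambda^{2\theta-1}$. We apply Lemma 2(b) with $b=\kappa\rho\ell/D$, and then Eq. (12) to $\mathbf P^b$ and $\mathbf Q$. This bounds its $\mathbf P$-probability by $\lambda^{\rho+3\theta-1}+o(1)=o(1)$. Since also $\mathbf P(\bar N>\lambda^\theta)=o(1)$, Eq. (3) gives $\mathbf P(G\cap\{N_k>x_h\})=o(1)$.

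Equation (13) therefore applies to $G$ and to the $\mathcal F_k$-measurable variable

$$f_2=\frac1n\sum_i\min\{1,C(Y_{k+1}^i-Y_k^i)\}.$$

We have $T/(n\ell)\ge f_1/D+1_Gf_2/C$. Using Eqs. (13) and (14), and the independence of $J$ and $\mathcal F_r$ under $\mathbf Q$, we obtain

$$\frac{\mathbf E_{\mathbf P}[T]}{n\ell}\ge\mathbf E_{\mathbf Q}\Big[\frac{f_1}D+\frac{Uf_2}C\Big]-o(1)=\mathbf E_{\mathbf Q}[V]-o(1),$$

where

$$V=\frac1D\min\{1,DY_k\}+\frac UC\min\{1,C(Y_{k+1}-Y_k)\}.$$

Outside $G$, we have $V\ge\rho/D$. To bound $V$ on $G$, round $Y_k$ and $Y_{k+1}-Y_k$ up to a sufficiently fine fixed grid. This covers the event $\{DY_k+C(Y_{k+1}-Y_k)\le\rho\}$ by finitely many of the events in Lemma 9, with $j=k$. Its $\mathbf Q$-probability is therefore $o(1)$. On its complement, $V\ge\rho\min\{1/D,U/C\}$.

Since $\mathbf Q(G\mid\mathcal F_0)=U$, it follows that

$$\mathbf E_{\mathbf Q}[V]\ge\rho\,\mathbf E_{\mathbf Q}\Big[\min\Big\{\frac1D,\ \frac{1-U}D+\frac{U^2}C\Big\}\Big]-o(1)\ge\rho\Big(\frac1D-\frac C{4D^2}\Big)-o(1).$$

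Letting $\theta\to0$ completes the proof of Theorem 8. □

## 6. Concluding Remarks

We have determined, up to absolute constants and in the worst case over known bias vectors, how a limit on the number of rounds affects the expected number of trials. Knowledge of the best bias saves trials because it lets a policy recognize a failed search and start another. The lower bound shows that these searches must be paid for one after the other, and this is the source of the triangular numbers.

Two questions remain. Our lower bounds concern the vector $q^\varepsilon$, and vectors with many good coins, or with gaps at several scales, may have different tradeoffs. In addition, Theorem 8 treats only fixed $r$ and polynomially small $\delta$. We do not know the exact constants in the other regimes covered by Theorems 1 and 5.
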